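# HOW FAR CAN A NEARLY LINEAR TRANSFORMATION BE FROM THE PIGNISTIC PROBABILITY FUNCTION?

Claude

*Autonomous unpublished manuscript*

**Summary:** We keep Smets's axioms for the pignistic transformation on a large frame of $n$ atoms, but allow an error $\varepsilon\le1$ in the linearity axiom. For transformations of all normalized credibility functions, the largest possible distance from the pignistic probability is $\min(\varepsilon\sqrt n,\sqrt\varepsilon)$, up to a power of $\log n$. For transformations of belief functions only, it is $\min(1,\varepsilon n)$, up to a constant. Errors and distances are measured in total variation.

## 1. Introduction.

### 1.1. Combined bets.

Smets (1990) asks which probability function should govern the bets of an agent whose beliefs are described by a monotone set function, called a **credibility function**. His main requirement concerns a random choice between two situations. The betting probabilities for the combined situation must be the corresponding mixture of those for the two components. This makes the transformation linear. His other axioms then single out the **pignistic transformation**, which is the value of Shapley (1953). Smets (2005) defends linearity further for belief functions.

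No finite amount of observed betting establishes an exact equality. One would therefore like to know that an agent who nearly satisfies linearity must use nearly pignistic probabilities. We determine how far the theorem can be strengthened in this way.

For belief functions, no error bound independent of the frame is small enough. We construct transformations whose linearity error tends to zero as the frame grows, and whose distance from the pignistic one tends to one (§3). They even keep every probability between belief and plausibility.

For transformations of all credibility functions, an error $\varepsilon$ can produce a distance of order $\min(\varepsilon\sqrt n,\sqrt\varepsilon)$ (§4). This is the worst case up to logarithmic factors (§5).

The closest earlier work concerns approximately convex and approximately affine functions (Hyers and Ulam 1952; Dilworth, Howard and Roberts 1999; Brudnyi and Kalton 2000). On a simplex, errors grow at most logarithmically with the number of vertices, and entropy attains this order (see also Ribe 1979). The easy upper bound in Theorem 2 is that classical argument. The classical examples are scalar functions, however, and need not respect anonymity, impossible events or positivity. We know of no earlier determination of these rates for the axioms of Smets or Shapley.

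### 1.2. The frame.

Let $\Omega=\{1,\dots,n\}$. A credibility function is a map $v:2^\Omega\to[0,1]$, monotone for inclusion, with $v(\emptyset)=0$ and $v(\Omega)=1$. These functions form a polytope $\mathcal C$. Let $u_A(S)=1[A\subseteq S]$. The **belief functions** are the mixtures $\sum_{A\ne\emptyset}m(A)u_A$, and they form a simplex $\mathcal B\subseteq\mathcal C$.

For $x\in\mathbb R^n$, put $x(E)=\sum_{i\in E}x_i$ and $\|x\|=\max_E|x(E)|$. If $x(\Omega)=0$, then $\|x\|=\|x\|_1/2$.

Order the atoms uniformly at random, and let $S_j$ consist of the first $j$. Write $\mathbb E_j$ for averaging over sets $S$ of size $j$. The pignistic probability $\mathrm{BetP}(v)_i$ is the expected increase of $v$ when $i$ arrives. In particular, $\mathrm{BetP}(u_A)$ is uniform on $A$.

A function $f\in\mathcal C$ is **simple** if its values are 0 and 1. Its **crossing time** is $\tau=\min\{j:f(S_j)=1\}$. We identify families of sets with their indicators.

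For $E\subseteq\Omega$, the **$E$-cell** $(a,b)$ consists of the sets with $|S\cap E|=a$ and $|S\setminus E|=b$. An **$E$-staircase** is a simple function constant on each $E$-cell. Put
$$z_E(S)=|S\cap E|-|S||E|/n .$$

We use the following **staircase reduction**. Suppose a linear functional is invariant under the permutations preserving $E$. Then its value at any $v\in\mathcal C$ is a convex combination of its values at $E$-staircases. To see this, average $v$ over those permutations and decompose the result into level sets.

Throughout, $n$ exceeds a sufficiently large absolute constant, $0\le\varepsilon\le1$, and all unspecified constants are absolute.

## 2. Nearly linear transformations.

Let $\Gamma$ map $\mathcal D$, which is $\mathcal B$ or $\mathcal C$, to probability functions on $\Omega$. We retain Smets's labels.

**Axiom P3: anonymity.** $\Gamma$ commutes with permutations of $\Omega$.

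**Axiom Q2: false event.** If $i$ is null, meaning that $v(S\cup\{i\})=v(S)$ for all $S$, then $\Gamma(v)_i=0$.

**Axiom Q3: probabilities.** If $v$ is a probability function, then $\Gamma(v)=v$.

**Axiom P2($\varepsilon$): approximate linearity.** For all $v,v'\in\mathcal D$ and $\alpha\in[0,1]$,
$$\|\Gamma(\alpha v+(1-\alpha)v')-\alpha\Gamma(v)-(1-\alpha)\Gamma(v')\|\le\varepsilon .$$

The least such $\varepsilon$ is the **defect** of $\Gamma$. Let $K_{\mathcal D}(n,\varepsilon)$ be the supremum of $\|\Gamma(v)-\mathrm{BetP}(v)\|$ over $v\in\mathcal D$ and all $\Gamma$ satisfying these axioms. The uniqueness theorem says that $K_{\mathcal D}(n,0)=0$.

## 3. Belief functions.

Given positive integers $M$ and $r$, let $\Gamma_{M,r}(v)$ be the law of the atom produced as follows.

1. Draw $A$ with probability $m(A)$. Draw $X_1,X_2,\dots$ independently and uniformly from $A$.
2. Draw $j$ uniformly from $\{0,\dots,M-1\}$. Let $p$ be the conditional law of $X_{j+1}$ given only $X_1,\dots,X_j$.
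3. Put $Y_s=X_{j+s}$ for $1\le s\le r$. Choose $s$ with probability $F_s=p(Y_s)/\sum_tp(Y_t)$, and output $Y_s$.

The output belongs to $A$, so the probability of every event lies between its belief and its plausibility. This gives Q2 and Q3, and P3 is immediate. Adding null atoms to the frame changes nothing.

Conditioning on a random number of observations is a device of Montanari (2008) and of Raghavendra and Tan (2012). Here it ensures that the next observations say little about which component of a mixture was selected.

**Theorem 1:** The defect of $\Gamma_{M,r}$ is at most $19r/M$.

**Proof:** Generate a mixture by first drawing a binary label $R$. The mixture of the two transformed functions is obtained by running the procedure with $p^R$, which is conditioned also on $R$, in place of $p$. Let $F^R$ be the resulting selection vector. The mutual informations $I_j=I(R;X_{j+1}\mid X_1,\dots,X_j)$ sum to at most $\ln2$.

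Condition on $j,X_1,\dots,X_j$. Let $\mathbb E^\circ$ treat $R$ and $Y$ as independent, with their conditional marginal laws. Put
$$V=\frac{P(Y\mid R)}{P(Y)}-1,\qquad u_s=\frac{p^R(Y_s)}{p(Y_s)}-1,\qquad U=\max_s|u_s|.$$
Let $\bar u=\sum_sF_su_s$, $H_s=F_s(u_s-\bar u)$ and $\psi(x)=\min(x^2,|x|)$. Then $\|H\|_1\le U$ and $\mathbb E^\circ[H\mid Y]=0$.

When $U\le1/2$ we have $F^R-F=H/(1+\bar u)$. Otherwise we use $\|F^R-F\|_1\le2$, choosing $F^R$ arbitrarily if its denominator vanishes. In both cases,
$$\|F^R-F\|_1\le4\min(U,1),\qquad \|F^R-F-H\|_1\le10\psi(U).$$

The difference of the two output laws is the $\mathbb E^\circ$-average of $(1+V)(F^R-F)$, with coordinate $s$ placed at the atom $Y_s$. We may subtract $H$, whose contribution is zero. Since $|V|\min(U,1)\le\psi(V)+\psi(U)$, the difference has $\ell_1$ norm at most
$$4\,\mathbb E^\circ\psi(V)+14\sum_s\mathbb E^\circ\psi(u_s).$$

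For $x\ge-1$ we have $\psi(x)\le3((1+x)\ln(1+x)-x)$. Average over the observations and use exchangeability. The bound becomes $12(I_j+\dots+I_{j+r-1})+42rI_j$. Averaging over $j$ and halving gives $27r\ln2/M\le19r/M$. QED

**Theorem 2:** There are $c,C>0$ such that, for $\varepsilon>0$,
$$c\min(1,n\varepsilon)\le K_{\mathcal B}(n,\varepsilon)\le\min(1,n\varepsilon),\qquad K_{\mathcal B}(n,\varepsilon)\ge1-C(n\varepsilon)^{-1/8}.$$
The lower bounds hold for transformations that lie between belief and plausibility.

**Proof:** Axioms P3 and Q2 give $\Gamma(u_A)=\mathrm{BetP}(u_A)$. Every belief function is obtained from the $u_A$ by a binary tree of mixtures of depth at most $n$. Each level costs at most $\varepsilon$, which proves the upper bound.

Let $d\ge1$ be an integer with $n\ge2d^4$, and put $t=\lfloor n/(2d^4)\rfloor$. Choose a set $T$ of $t$ atoms and $dt$ groups of $d^3$ atoms, all disjoint. Let $A$ consist of $T$ and one uniform atom from each group, chosen independently. The resulting belief function $v$ has $\mathrm{BetP}(v)(T)=1/(d+1)$.

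Take $r=d^2$ and $M=\lceil t/d^2\rceil$. The weight $|A|\,p(i)$ is 1 on $T$ and on atoms already observed. It is $d^{-3}$ in groups not yet observed. Since $j/|A|\le d^{-3}$, the $Y_s$ outside $T$ have expected total weight at most $2r/d^3=2/d$.

The probability that no $Y_s$ lies in $T$ is at most $e^{-d/2}\le2/d$. If some $Y_s$ does, the chance of an output outside $T$ is at most the total weight outside $T$. Hence $\Gamma_{M,r}(v)(T)\ge1-4/d$.

The distance is thus at least $1-5/d$, and the defect is at most $19d^4/t\le76d^8/n$. Taking $d=\lfloor(n\varepsilon/76)^{1/8}\rfloor$ gives the last assertion, which is vacuous for small $n\varepsilon$. For the first lower bound, take $d=10$ and mix the transformation with BetP. This scales distance and defect by the same factor. QED

## 4. Credibility functions: the lower bound.

We now perturb BetP by a transfer that occurs only at the middle of the random order.

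**Theorem 3:** $K_{\mathcal C}(n,\varepsilon)\ge\frac1{2000}\min(\varepsilon\sqrt n,\sqrt\varepsilon)$.

**Proof:** Put $k=\lfloor n/2\rfloor$, $\kappa=\min(n\varepsilon,\sqrt{n\varepsilon})/100$ and $\delta=(\kappa+\kappa^2)/n$. Define
$$\Gamma_0(v)(X)=\mathrm{BetP}(v)(X)-\frac\kappa n\,\mathbb E\big[(v(S_k)-v(S_{k-1}))\,z_X(S_k)\big].$$
This is a signed measure of total mass one, linear in $v$ and anonymous. We show that it violates the other requirements by at most $\delta$.

Let $|X|=s>0$ and $z=z_X(S_k)$. Let $q$ be the hypergeometric law of $|S_k\cap X|$. It is unimodal, with a mode within one of its mean, so
$$|x-ks/n|\,q(x)\le1\quad\text{for all }x.\tag{1}$$
We claim that every $X$-staircase $f$ satisfies
$$\mathbb E[z\,1_{\tau=k}]\le1+\sqrt{n\,\mathrm{BetP}(f)(X)}.\tag{2}$$

Let $H$ consist of the values $x>ks/n$ of $|S_k\cap X|$ compatible with $\tau=k$. We may suppose $H\neq\emptyset$; let $x_0=\min H$. For $x\in H\setminus\{x_0\}$ and $r=k-x$, monotonicity gives $f(x,r)=1$ and $f(x_0-1,r)=0$. So $f$ jumps along a step $(y-1,r)\to(y,r)$ with $x_0\le y\le x$. The random order takes this step with probability
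$$e(y)=\binom{y-1+r}{r}\binom{n-y-r}{s-y}\Big/\binom ns .$$
We have $e(y+1)\le e(y)$ whenever $y/(y+r)\ge s/n$, and this holds for $x_0\le y<x$. Therefore
$$e(y)\ge e(x)=q(x)x/k\ge q(x)s/n.$$
Different $x$ give disjoint events, on each of which an atom of $X$ causes the crossing. Thus $q(H\setminus\{x_0\})\le(n/s)\mathrm{BetP}(f)(X)$. Since $\mathbb Ez^2\le s$, (2) follows from Cauchy–Schwarz and from (1) at $x_0$.

By (2) and the staircase reduction,
$$\Gamma_0(v)(X)\ge\min_{y\ge0}\Big(y-\frac\kappa n(1+\sqrt{ny})\Big)\ge-\delta .$$
So the total negative mass is at most $\delta$.

Next let $X$ be the set of null atoms of $v$. The staircases in the reduction then depend only on $|S\setminus X|$, so $\tau=k$ determines $z$. By (1), $|\Gamma_0(v)(X)|\le\delta$. The coordinates in $X$ are equal, by anonymity.

Finally, if $v$ is a probability function, then $\mathbb E[v(S_k)-v(S_{k-1})]=1/n$ and $|z|\le n$. Hence $\|\Gamma_0(v)-v\|\le\delta$.

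Define $\Gamma(v)=v$ for probability functions. For other $v$, set the negative and the null coordinates of $\Gamma_0(v)$ to zero and normalize. Then P3, Q2 and Q3 hold, and $\|\Gamma(v)-\Gamma_0(v)\|\le2\delta$. The defect is at most $4\delta\le\varepsilon$.

Take $|E|=k$. Let $f(S)=1$ when $|S|>k$, or when $|S|=k$ and $z_E(S)>0$, and let $f(S)=0$ otherwise. The hypergeometric central limit theorem gives $\mathbb E\,z_E(S_k)^+\sim\sqrt n/(4\sqrt{2\pi})$. Hence, for large $n$,
$$\|\Gamma(f)-\mathrm{BetP}(f)\|\ge\frac{\kappa}{11\sqrt n}-2\delta\ge\frac\kappa{20\sqrt n}.$$
QED

## 5. Credibility functions: the upper bound.

Fix $\Gamma$ on $\mathcal C$ satisfying the axioms. Put $D=\Gamma-\mathrm{BetP}$, $\Delta=\sup_v\|D(v)\|$ and $L=\ln n$. We write $\tilde O(x)$ for a quantity bounded in absolute value by $xL^{O(1)}$.

An event is **rare** if its probability is at most $e^{-cL^2}$. A hypergeometric or binomial variable with mean $\mu$ deviates from $\mu$ by more than $L^2\sqrt{\mu+1}$ only rarely. The same holds for any sum of independent Bernoulli variables (Hoeffding 1963).

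We first approximate $D$ linearly, one event at a time. We then replace these approximations by a single linear transformation. Finally, we bound its coefficients using null atoms and positivity.

### 5.1. One event at a time.

**Lemma 1:** For a suitable $C\ge1$, put $\eta=C(\varepsilon L+\Delta n^{-10})$. There are linear functionals $\ell_E$ on set functions vanishing at $\emptyset$ such that
$$|\ell_E(v)-D(v)(E)|\le\eta\qquad(v\in\mathcal C,\ E\subseteq\Omega).$$
The value $\ell_E(u)$ is unchanged when $E$ and $u$ are permuted together.

**Proof:** Suppose $v,v'\in\mathcal C$ and $\max_S|v(S)-v'(S)|=t>0$. Both $p(S)=|S|/n$ and $p'=p+(v-v')/(2nt)$ belong to $\mathcal C$, and $v+2ntp=v'+2ntp'$. Divide by $1+2nt$ and apply P2($\varepsilon$) to both sides. This gives
$$\|D(v)-D(v')\|\le2\varepsilon+4nt(\varepsilon+\Delta).\tag{3}$$

We now use Maurey's sampling argument (Pisier 1981). Let $v=\mathbb EV$ be any finite mixture. Let $\bar V$ average $2^m$ independent copies of $V$, where $m=\lceil23\log_2n\rceil$. A binary tree of mixtures gives $\|\mathbb ED(\bar V)-\mathbb ED(V)\|\le m\varepsilon$. Hoeffding's inequality over the $2^n$ sets gives $\mathbb E\max_S|\bar V(S)-v(S)|=O(n^{-11})$. By (3), $\|D(v)-\mathbb ED(V)\|\le\eta$.

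Let $\phi_-$ and $\phi_+$ be the convex and concave envelopes of $\phi=D(\cdot)(E)$. We have shown that $\phi_+-\eta\le\phi\le\phi_-+\eta$. By separation, an affine function lies between the outer two functions, and hence within $\eta$ of $\phi$. It can be written as a linear functional because $v(\Omega)=1$. Averaging over permutations gives the symmetry. QED

A family $\mathcal A$ of nonempty sets is **convex** if it contains every set lying between two of its members. It is then the difference of two upward closed families. Consequently, some vector $x_{\mathcal A}$ of sum zero satisfies
$$|\ell_E(\mathcal A)-x_{\mathcal A}(E)|\le2\eta,\qquad|\ell_E(\mathcal A)|\le4n^{10}\eta\qquad\text{for all }E.\tag{4}$$

A family is **$E$-negligible** if it occupies at most a fraction $n^{-50}$ of each $E$-cell. Cells are convex, and $\ell_E$ gives equal weight to all members of a cell. So $|\ell_E|\le\eta$ on such a family.

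### 5.2. Sets far from the diagonal.

Fix an integer $1\le k\le n/2+2$, and put
$$w=L^6\sqrt k,\qquad h=Lw,\qquad J=\{j\ge1:|j-k|\le10h\}.$$
Note that $k+10h\le0.6n$. The next lemma is an approximate finite counterpart of the diagonal property of values (Neyman 1977).

**Lemma 2:** Let $n/3\le|E|\le2n/3$ and $R\ge w$. Let $\mathcal A$ be convex. Suppose its members have $|S|\le k+LR$ and $|z_E(S)|\ge R$, and their sizes differ by at most $R/10$. Then $\ell_E(\mathcal A)=O(\eta)$.

**Proof:** Split $E$ into nearly equal parts $E_1,E_2$. Let $d_1,d_2,d_E,d_0$ be the densities of $S$ in $E_1,E_2,E,\Omega\setminus E$. Members of $\mathcal A$ have $n|d_E-d_0|\ge4R$.

Call $S$ regular if $n|d_1-d_2|\le R$. Since $L^2\sqrt{k+LR+1}=o(R)$, irregular sets are rare in every relevant $E$-cell. Let $\mathcal A'$ consist of the members of $\mathcal A$ that contain a regular member of $\mathcal A$. This family is convex, and $\mathcal A\setminus\mathcal A'$ is $E$-negligible.

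Each member of $\mathcal A'$ differs from a regular set in at most $R/10$ atoms, so it has $n|d_1-d_2|\le2R$. As $d_E$ lies between $d_1$ and $d_2$, it also has $n|d_i-d_0|\ge2R$ for $i=1,2$. Hence $\mathcal A'$ is both $E_1$-negligible and $E_2$-negligible. By (4),
$$\ell_E(\mathcal A')=\ell_{E_1}(\mathcal A')+\ell_{E_2}(\mathcal A')+O(\eta)=O(\eta).$$
QED

### 5.3. One linear transformation for all events.

Call a simple function **centered** if $P(|\tau-k|>h)\le n^{-60}$.

**Lemma 3:** There are numbers $\beta_j$, zero outside $J$ and with $|\beta_j|\le8n^{11}\eta$, such that
$$\Lambda(u)_i=\frac1n\sum_{j\in J}\beta_j\big(\mathbb E_j[u\mid i\in S]-\mathbb E_j[u\mid i\notin S]\big)\tag{5}$$
satisfies $\|D(f)-\Lambda(f)\|\le\theta$ for every centered $f$. Here $\theta=\eta L^{C}$ for an absolute $C\ge1$.

**Proof:** Let $f$ be centered, and let $\mathcal A=\{S:f(S)=1,\ |S|\in J\}$.

*Step 1: restriction to $J$.* We show that, for $n/3\le|E|\le2n/3$,
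$$\ell_E(f)=\ell_E(\mathcal A)+O(\eta L).\tag{6}$$

Suppose $f$ contains sets of size below $\min J$. Let $j_0$ be the largest integer below $k-h$, and let $(a_0,b_0)$ be the most probable $E$-cell of size $j_0$. Its coordinates are within one of their means. The density of $f$ in it is at most $(n+1)n^{-60}$. The density of $f$ in a cell $(a,b)$ increases with $a$ and $b$. So the part of $f$ with $a\le a_0$ and $b\le b_0$ is $E$-negligible.

The rest of $f$ below $J$ splits into two convex families, one with $a>a_0$ and one with $b>b_0$. A member of size $j_0-t$ has $t\ge8h$ and $|z_E|\ge t/3$. Divide the range of $t$ into $O(L)$ intervals $[t_0,1.01t_0)$ and apply Lemma 2 with $R=t_0/3$. The total contribution is $O(\eta L)$.

The same argument applies to $1-f$ above $J$, starting from size $\lfloor k+h\rfloor$ and reversing the inequalities on $a$ and $b$. Finally, $D$ vanishes at $1[|S|>\max J]$ by anonymity. This proves (6).

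*Step 2: truncation.* Put $W=Lh$. Call $E$ balanced if $\big||E|-n/2\big|\le L^2\sqrt n$. Call $(E,S)$ **central** if $E$ is balanced, $|S|\in J$, and both $|S\cap E|$ and $|S\setminus E|$ are at most $k/2+W$. Define
$$g_u(E)=\ell_E\big(u\cdot1[(E,\cdot)\text{ is central}]\big).$$

Let $E$ be balanced, and let $\mathcal F$ be convex with sizes in $J$. Its noncentral members form two convex families on which $|z_E|\ge W/2$. Lemma 2 gives
$$g_{\mathcal F}(E)=\ell_E(\mathcal F)+O(\eta)=x_{\mathcal F}(E)+O(\eta).\tag{7}$$

Let $\chi_E$ be $1$ on $E$ and $-1$ elsewhere. Every central pair satisfies
$$\Big(\sum_{i\in Q}\chi_E(i)\Big)^2=\tilde O(|Q|)\qquad\text{for }Q=S\text{ and }Q=\Omega\setminus S.\tag{8}$$
Indeed, the two sums are $O(W)$ and $\tilde O(\sqrt n)$, and $|S|<k/2$ is possible only if $k=\tilde O(1)$.

*Step 3: interpolation.* Fix $E_0$ of size $\lfloor n/2\rfloor$. Let $\mathcal A_0$ be the convex family of $S\in\mathcal A$ for which $(E_0,S)$ is central. Consider the polynomial
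$$G(\rho)=2^{-n}\sum_Eg_{\mathcal A_0}(E)\prod_i\big(1+\rho\chi_{E_0}(i)\chi_E(i)\big).$$
For real $|\rho|\le1$, this is an expectation over a random set $E$ that is rarely unbalanced. By (4), (6) and (7),
$$G(\rho)=\rho\,x_{\mathcal A_0}(E_0)+O(\eta)=\rho\,D(f)(E_0)+O(\eta L).\tag{9}$$

We claim that $|G(\rho)|\le\eta\exp(\tilde O(1))$ for complex $|\rho|\le1/2$. Expand $G$ over $S\in\mathcal A_0$, and group the central $E$ by $y=|E\cap S|$ and $y'=|E\setminus S|$. Put $j=|S|$.

Within a group, $\ell_E(\{S\})$ is constant. Its absolute value is at most $4n^{10}\eta$ divided by the size of the $E$-cell of $S$. Among all sets of size $j$, that cell occupies the fraction
$$\binom jy\binom{n-j}{y'}\Big/\binom n{y+y'}\ \ge\ 2^{-n}\binom jy\binom{n-j}{y'}\ \ge\ \exp(-\tilde O(1)).$$
Here we used (8) and the standard bound $2^{-j}\binom jy\ge(j+1)^{-1}e^{-(2y-j)^2/j}$.

The total weight of the group is a product of two factors, one for each $Q\in\{S,\Omega\setminus S\}$. Each is a Fourier coefficient of
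$$\xi\mapsto\prod_{i\in Q}\big(\cos\xi+\sqrt{-1}\,\rho\,\chi_{E_0}(i)\sin\xi\big).$$
Match opposite signs into $p$ pairs, leaving $d=|Q|-2p$ unmatched. With $x=|\sin\xi|$, the product has modulus at most
$$\exp(-3px^2/4+dx/2)\le\exp(d^2/|Q|).$$
For the last inequality, treat $d\ge|Q|/2$ and $p\ge|Q|/4$ separately. By (8) for $(E_0,S)$, the bound is $\exp(\tilde O(1))$. Summing over $S,y,y'$ proves the claim.

By Cauchy's estimates, a Taylor polynomial of $G$ of degree $N=\tilde O(1)$ approximates it within $\eta$ on $[-1/4,1/4]$. Bernstein's inequality states that a real polynomial $q$ of degree at most $N$ has $|q'(0)|\le4N\max_{[-1/4,1/4]}|q|$. Together with (9), it gives
$$G'(0)=D(f)(E_0)+\tilde O(\eta).\tag{10}$$

*Step 4: the transformation.* Define $\Lambda_0(u)_i=2^{1-n}\sum_E\chi_E(i)g_u(E)$. This map is linear and anonymous, so
$$\Lambda_0(u)_i=\sum_{j\in J}\big(b_j\mathbb E_j[u\mid i\in S]+b'_j\mathbb E_j[u\mid i\notin S]\big).$$
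By (4), $|b_j|,|b'_j|\le8n^{10}\eta$. The family $\mathcal A\setminus\mathcal A_0$ is rare among the sets of each size. Hence
$$G'(0)=\tfrac12\sum_i\chi_{E_0}(i)\Lambda_0(\mathcal A_0)_i=\Lambda_0(f)(E_0)-\tfrac12\Lambda_0(f)(\Omega)+O(\eta).$$

By (10), the vector $D(f)-\Lambda_0(f)$ has the same sum, up to $\tilde O(\eta)$, on all sets of size $\lfloor n/2\rfloor$. Compare its largest $\lfloor n/2\rfloor$ coordinates with its smallest. This shows that it is within $\tilde O(\eta)$ of a constant vector in $\ell_1$.

Obtain $\Lambda$ from $\Lambda_0$ by subtracting the mean coordinate. Since $D(f)$ has sum zero, $\|D(f)-\Lambda(f)\|=\tilde O(\eta)$. Formula (5) holds with $\beta_j=(n-j)b_j-jb_j'$. QED

### 5.4. Null atoms and positivity.

Put $B(a)=\sum_{j\ge a}\beta_j$. Let $\omega(t,m)$ be the maximum of $|B(a)-B(b)|$ over positive integers $a,b$ that lie within $(m+2)w$ of $k$ and satisfy $|a-b|\le t$.

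**Lemma 4:** We have $\omega(w,0)=\tilde O(\theta k)$. If $1/k\le\theta\le1/8$, we also have $\omega(w,0)=\tilde O(\sqrt{\theta k})$.

**Proof:** Let $|X|=s$ and $f_r(S)=1[|S\setminus X|\ge r]$. Delete one atom of $X$ and order the others at random. Let $\pi_r(j)$ be the probability that the $r$-th atom outside $X$ has position $j$.

Formula (5) gives $\Lambda(f_r)(X)=-(s/n)\sum_j\beta_j\pi_r(j)$, whereas $D(f_r)(X)=0$ by Q2. So, for centered $f_r$,
$$\Big|\sum_j\beta_j\pi_r(j)\Big|\le\theta n/s.\tag{11}$$

Let $T_a=1[|S|\ge a]$, with $a\ge1$ and $|a-k|\le h$. We have $\min(f_r,T_a)+\max(f_r,T_a)=f_r+T_a$. By positivity, both $\Gamma$ and BetP therefore give $X$ a probability in $[0,s/n+4\varepsilon]$ at $\min(f_r,T_a)$. This function is centered if $f_r$ is, and then
$$\Big|\sum_{j\ge a}\beta_j\pi_r(j)\Big|\le1+5\theta n/s.\tag{12}$$

*Single coefficients.* Take $s=\max(1,\lfloor n/(10(k+h))\rfloor)$, so that $n/s=\tilde O(k)$. Let $r\ge1$ and $|r-k|\le h-2L^2$. Then $f_r$ is centered, $\pi_r(r)\ge9/10$, and positions beyond $r+2L^2$ are rare. By (11),
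$$|\beta_r|\le\tilde O(\theta k)+\tfrac19\max_{r<j\le r+2L^2}|\beta_j|.$$
Iterating $\lceil L^2\rceil$ times gives
$$\beta_r=\tilde O(\theta k)\qquad(|r-k|\le h/2).\tag{13}$$

*Passing between scales.* Let $1/k\le\lambda\le1/2$, $s=\lfloor\lambda n\rfloor$, $\sigma=w\sqrt\lambda$ and $y_r=rn/(n-s)$. The function
$$j\mapsto\frac{n-1}{n-s}\sum_{r'\ge r}\pi_{r'}(j)$$
is the distribution function of a variable $Y_r$ on $\{1,\dots,n-1\}$. Explicitly, delete one atom inside $X$ and one outside, and order the rest at random. Then $Y_r-1$ is the position of the $(r-1)$-th atom outside $X$, with $Y_1=1$.

For $j\le k+2h$, the number of atoms of $X$ in the first $j$ positions has mean $O(\lambda L^7k)$. Except rarely, it deviates from its mean by $o(\sigma)$. Thus, if $y_r\le k+h$, each of the following is within $\sigma/2$ of $y_r$ except rarely: the crossing time of $f_r$, a position with law $\pi_r$, and $Y_r$.

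For centered $f_r$, (11) gives $\mathbb EB(Y_r)-\mathbb EB(Y_{r+1})=O(\theta/\lambda)$. Given $a$ and $b$, choose $r,r'$ with $|y_r-a|\le2$ and $|y_{r'}-b|\le2$. Compare $B(a)$ with $\mathbb EB(Y_r)$, compare $B(b)$ with $\mathbb EB(Y_{r'})$, and telescope between $r$ and $r'$. For $t\ge1$ and $m\le M:=\lceil\log_2L\rceil$, all the functions used are centered, and we obtain
$$\omega(t,m)\le2\,\omega(w\sqrt\lambda,m+1)+O(t\theta/\lambda).\tag{14}$$

Let $1/k\le\mu\le1/8$ and $\lambda_m=\mu^{1-2^{-m}}$. Then $\lambda_0=1$, $\lambda_{m+1}=\sqrt{\lambda_m\mu}$ and $\lambda_M\le e\mu$. Apply (14) successively with $t=w\sqrt{\lambda_m}$ and $\lambda=\lambda_{m+1}$. This gives
$$\omega(w,0)\le O(L)\big(\omega(2w\sqrt\mu,M)+\theta w/\sqrt\mu\big).\tag{15}$$
Taking $\mu=1/k$ and using (13) proves the first assertion. If $k<8$, (13) proves it directly.

For the second, take $\mu=\lambda=\theta$. For $a<b\le a+2\sigma$,
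$$B(a)-B(b)=\frac{n-1}{n-s}\sum_r\sum_{a\le j<b}\beta_j\pi_r(j).$$
There are $O(\sigma)$ indices $r$ with $y_r$ within $\sigma$ of $[a,b]$, and each contributes $O(1)$ by (12). For all other $r$, positions in $[a,b]$ are rare, by concentration and monotonicity in $r$. Hence $\omega(2w\sqrt\theta,M)=O(w\sqrt\theta)$. Now apply (15). QED

### 5.5. The distance.

**Theorem 4:** $K_{\mathcal C}(n,\varepsilon)\le(\ln n)^{O(1)}\min(\varepsilon\sqrt n,\sqrt\varepsilon)$. Moreover, every $\Gamma$ satisfying the axioms on $\mathcal C$ has $\|\Gamma(v)-\mathrm{BetP}(v)\|=O(\varepsilon\ln n)$ at every belief function $v$.

**Proof:** A vector $x$ of sum zero satisfies $\|x\|\le2\max_{|E|=\lfloor n/2\rfloor}|x(E)|$. By Lemma 1 and the staircase reduction, it suffices, up to an error $O(\eta)$, to bound $D(f)(E)$ for such a set $E$ and an $E$-staircase $f$.

Let $k$ be the least $j$ with $f(\lfloor j/2\rfloor,\lceil j/2\rceil)=1$. We may assume $k\le n/2+2$. Otherwise pass to the co-credibility function $f^*(S)=1-f(\Omega\setminus S)$, whose index is at most $n-k+3$, and to the transformation $v\mapsto\Gamma(v^*)$. This preserves the axioms, $\varepsilon$ and $\Delta$, because $\mathrm{BetP}(v^*)=\mathrm{BetP}(v)$.

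By monotonicity and concentration, $|\tau-k|>w$ is rare. In particular, $f$ is centered.

The process $N_j=z_E(S_j)/(n-j)$, for $j<n$, is a martingale with mean zero and $|N_j|\le1$. Formula (5) reads
$$\Lambda(f)(E)=\sum_{j\in J}\frac{n\beta_j}{j}\,\mathbb E[1_{\tau\le j}N_j].$$
Let $I=\{j\ge1:|j-k|\le w\}$ and $j_1=\max I$. The terms outside $I$ total $O(\eta)$. The martingale property gives
$$\Lambda(f)(E)=\mathbb E\Big[N_{j_1}\sum_{j\in I,\ j\ge\tau}\frac{n\beta_j}j\Big]+O(\eta).$$

We have $k/\min I=\tilde O(1)$. By summation by parts, the inner sum is $\tilde O(n\,\omega(w,0)/k)$. Also $\mathbb E|N_{j_1}|\le\sqrt{j_1}/(n-j_1)=\tilde O(\sqrt k/n)$. Therefore
$$|D(f)(E)|\le O(\theta)+\tilde O\big(\omega(w,0)/\sqrt k\big).$$

By Lemma 4 this is always $\tilde O(\theta\sqrt k)$. We also have $D(f)(E)=\tilde O(\sqrt\theta)$. For $\theta<1/k$ this follows from the previous bound, for $1/k\le\theta\le1/8$ from the second part of Lemma 4, and for $\theta>1/8$ it is trivial. Hence
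$$\Delta=\tilde O\big(\min(\theta\sqrt n,\sqrt\theta)\big).$$

Recall that $\theta=\tilde O(\varepsilon+\Delta n^{-10})$. The first bound gives $\Delta\le\tilde O(\varepsilon\sqrt n)+\Delta/2$, so $\Delta=\tilde O(\varepsilon\sqrt n)$. It follows that $\eta=O(\varepsilon L)$ and $\theta=\tilde O(\varepsilon)$, which proves the first assertion.

Finally, $D(u_A)=0$ gives $|\ell_E(u_A)|\le\eta$ for every $E$. By linearity of $\ell_E$, we get $\|D(v)\|\le2\eta$ for $v\in\mathcal B$. QED

## 6. Conclusions.

With exact linearity, the pignistic transformation is unique both on belief functions and on all credibility functions. With approximate linearity, the two domains behave differently.

On belief functions alone, a fixed accuracy is guaranteed only when the defect is of order $1/n$ or smaller. On all credibility functions, a defect below a fixed negative power of $\log n$ suffices. In particular, the transformations of §3 with defect $O(1/n)$ and distance at least $1/2$ have no extension to $\mathcal C$ that satisfies the axioms with defect $o(1/\log n)$. Smets's choice of the larger domain thus makes his conclusion much more robust, even at belief functions.

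Theorems 3 and 4 determine the powers of $n$ and $\varepsilon$ on that domain. We have not determined whether the logarithmic factor between them can be removed.
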